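\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\reg}{\mathrm{regret}}
\newcommand{\TS}{\mathrm{TS}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}

\title{Thompson Sampling is Exactly Optimal for\\ Contextual Bandits with Adaptive Contexts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Thompson Sampling is usually regarded as a heuristic, justified by regret bounds that are proved one model at a time. We show that it is the exact solution of a natural game. A parameter is drawn from a prior, and an adaptive adversary supplies the contexts, which consist of a feature and a known price for every arm. For every prior, likelihood, number of arms, horizon and schedule of feedback delays, Thompson Sampling minimizes the worst-case expected regret, with no loss even in the constant. It is simultaneously optimal relative to every data-dependent benchmark, and up to ties it is the only such algorithm. We also show that the largest Bayesian regret of Thompson Sampling equals the prior-free minimax regret, under a mild compactness condition.

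In two standard settings the prices can be removed at the cost of a factor of $2$. For linear payoffs in dimension $d$, the Bayesian regret of Thompson Sampling under any prior is at most twice the minimax regret in dimension $d+1$. For agnostic contextual bandits with any policy class, it is at most twice the minimax regret.
\end{abstract}

\section{Introduction}

In a contextual bandit problem, a learner chooses one of $N$ arms in each of $T$ rounds. Before choosing, it is shown a context that describes the arms. Afterwards it learns the reward of the chosen arm only. An unknown parameter $\mu$ ties rewards to contexts. With \emph{linear payoffs}, for example, an arm with feature vector $b\in\mathbb{R}^d$ has mean reward $b^T\mu$. The learner is judged by its regret, the amount by which it falls behind a player who knows $\mu$.

Thompson Sampling (TS), which goes back to \citet{T33}, is specified by a prior and a likelihood. In every round it
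\begin{enumerate}\setlength{\itemsep}{0mm}
\item computes the posterior distribution of $\mu$;
\item draws one sample $\tilde\mu$ from it;
\item plays the arm that would be best if $\tilde\mu$ were the truth.
\end{enumerate}
Each arm is thus played with the posterior probability that it is optimal. The rule does not look ahead, does not know the horizon, and never asks what an observation is worth. Nevertheless it works very well in practice, also when feedback is delayed \citep{CL11}.

\citet{AG13} gave the first regret bounds for contextual TS. They considered linear payoffs with contexts chosen by an adaptive adversary, and proved a bound of $\tilde O(d\sqrt{T\min\{d,\log N\}})$ for a version with inflated posterior variance. They also pointed to other priors, generalized linear models, delayed and batched feedback, and the agnostic case as directions for further work. Much has been learned since, nearly always by the same method: one proves an upper bound for TS in a particular model and compares it with a lower bound for all algorithms. This method works only where the optimal regret is understood. It does not explain why the comparison comes out well so often, or identify a general problem to which probability matching is the answer.

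In this paper we identify such a problem. It is the contextual bandit problem with an adaptive adversary, in which the context also announces a \emph{price} for each arm that is subtracted from its reward. Our main result is that
\[
\sup_{\text{adversaries}}\Ex[\text{regret of TS}]
\;=\;
\inf_{\text{algorithms}}\ \sup_{\text{adversaries}}\Ex[\text{regret}],
\]
where $\mu$ is drawn from the prior. The equality holds for every prior and likelihood, at every finite horizon, and under every schedule of delays. It continues to hold when the rounds are weighted and when the regret is measured relative to a data-dependent benchmark. So any guarantee of this form that some algorithm can give is given by TS. We prove that this property characterizes TS.

Prices are a small addition to the model. They occur naturally as the cost of a treatment or of an advertising slot. For linear payoffs they amount to one more coordinate, and in the agnostic case they can be absorbed into the rewards. In these two settings we obtain results about the usual problems without prices: under any prior, the Bayesian regret of TS is at most twice a prior-free minimax regret. The proofs compare TS directly with an arbitrary algorithm, and never evaluate the regret of either.

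\section{Problem setting and algorithm description}

\subsection{Problem setting}\label{sec:setting}

A \emph{model} consists of a parameter set $\Theta$, a feature set $\cB$, and a likelihood $P(r\mid b,\mu)$. The likelihood is the density of a real reward with respect to a fixed $\sigma$-finite measure, and its mean is denoted by $f(b,\mu)$. Linear and generalized linear payoffs are special cases. All spaces are standard Borel and all maps are measurable. We consider priors under which $\sup_b|f(b,\mu)|$ is bounded by an integrable function of $\mu$. Let
\[
w=\sup_{\mu,b,b'}\big(f(b,\mu)-f(b',\mu)\big)\in[0,\infty].
\]

At time $t=1,\dots,T$, the learner is shown a context. It consists of a feature $b_i(t)\in\cB$ and a real price $c_i(t)$, with $0\le c_i(t)\le w$, for every arm $i=1,\dots,N$. The learner plays an arm $a(t)$, pays its price, and earns a reward $r(t)$ drawn from $P(\cdot\mid b_{a(t)}(t),\mu)$. The optimal arm $a^*(t)$ is the smallest index that maximizes $f(b_i(t),\mu)-c_i(t)$. Define
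\[
\reg(t)=\max_i\big(f(b_i(t),\mu)-c_i(t)\big)-\big(f(b_{a(t)}(t),\mu)-c_{a(t)}(t)\big),
\]
and let $\cR(T)=\sum_{t=1}^T\reg(t)$.

\paragraph{Feedback.} A \emph{feedback schedule} is a sequence of sets $D_1\subseteq D_2\subseteq\cdots$ with $D_t\subseteq\{1,\dots,t-1\}$. When it chooses $a(t)$, the learner knows the contexts up to time $t$, its earlier arms, and the rewards $r(\tau)$ for $\tau\in D_t$. We denote this information by $\cF_{t-1}$. Immediate, delayed and batched feedback are all covered. An \emph{algorithm} chooses $a(t)$ as a function of $\cF_{t-1}$ and a private random seed.

\paragraph{Adversaries.} A \emph{blind} adversary chooses each context as a function of its own random seed and of what the learner has observed so far. It is adaptive, and it knows the prior, but it does not see $\mu$. An \emph{informed} adversary may also use $\mu$ and all past rewards. For a fixed $\mu$, this is the adaptive adversary of \citet{AG13}.

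\paragraph{Objective.} Fix weights $\gamma_1,\dots,\gamma_T>0$. A \emph{benchmark} is a bounded function $U$ of $\mu$, the played features $b_{a(1)}(1),\dots,b_{a(T)}(T)$, and the rewards. Given a prior, the loss of algorithm $\cA$ against adversary $\cE$ is
\[
L(\cA,\cE)=\Ex\Big[\sum_{t=1}^T\gamma_t\,\reg(t)-U\Big].
\]
The main case is $\gamma_t=1$ and $U=0$, where $L$ is the Bayesian regret $\Ex[\cR(T)]$. Benchmarks express data-dependent guarantees. For instance, a regret bound in terms of the sparsity of $\mu$, the determinant of the design matrix, or the variances of the played arms says that $\sup_\cE L(\cA,\cE)\le0$ for a suitable $U$.

\paragraph{Regular models.} One inequality in our prior-free results needs a compactness condition. A model is \emph{regular} if $f$ is bounded and, for every $\epsilon>0$, there are roundings $b\mapsto\bar b\in\cB$ and $r\mapsto\bar r$ with finitely many values, and distributions $K(\cdot\mid\bar r)$, such that for all $b$ and $\mu$:
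\begin{itemize}\setlength{\itemsep}{0mm}
\item $|f(b,\mu)-f(\bar b,\mu)|\le\epsilon$;
\item if $r\sim P(\cdot\mid b,\mu)$ and $\tilde r\sim K(\cdot\mid\bar r)$, then the law of $\tilde r$ is within total variation distance $\epsilon$ of $P(\cdot\mid\bar b,\mu)$.
\end{itemize}
Linear payoffs with $\|b\|,\|\mu\|\le1$ and Gaussian noise are regular. To see this, round $b$ to a net, cut the real line into short intervals and two tails, and let $K$ be uniform on each short interval. Binary rewards with a Lipschitz link function and the same norm bounds are also regular.

\paragraph{The agnostic case.} Here there is no model and there are no prices. There is a class $\Pi$ of policies that map contexts $x\in\mathcal X$ to arms, for example the policies that rank arms by a linear function of their features. The contexts $x(t)$ are either chosen by the adversary or drawn independently from a fixed distribution. In every round, after the context is determined and before the arm is chosen, an adaptive adversary fixes rewards $r_1(t),\dots,r_N(t)\in[0,1]$. The learner sees $r_{a(t)}(t)$ according to the feedback schedule. The role of $\mu$ is taken by a policy $\pi^*\in\Pi$, known to the adversary, and
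\[
\cR(T)=\sum_{t=1}^T\big(r_{\pi^*(x(t))}(t)-r_{a(t)}(t)\big).
\]

\subsection{Thompson Sampling algorithm}

We study TS in its original form, with one sample per round and no inflation.

\begin{algorithm}[H]
\caption{Thompson Sampling}
\begin{algorithmic}
\FOR{$t=1,2,\dots$}
\STATE Draw $\tilde\mu(t)$ from the conditional distribution of $\mu$ given $\cF_{t-1}$.
\STATE Play the smallest index $i$ that maximizes $f(b_i(t),\tilde\mu(t))-c_i(t)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Against a blind adversary, the conditional distribution is proportional to the prior times $\prod_{\tau\in D_t}P(r(\tau)\mid b_{a(\tau)}(\tau),\mu)$; see Appendix~\ref{app:posterior}. So TS is a single algorithm, which needs no knowledge of the adversary. For linear payoffs with prior $\cN(0,v^2I_d)$ and noise $\cN(0,v^2)$, it samples from $\cN(\hat\mu(t),v^2B(t)^{-1})$, where
\[
B(t)=I_d+\sum_{\tau\in D_t}b_{a(\tau)}(\tau)b_{a(\tau)}(\tau)^T,
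\qquad
\hat\mu(t)=B(t)^{-1}\sum_{\tau\in D_t}b_{a(\tau)}(\tau)\,r(\tau).
\]
This is the algorithm of \citet{AG13}, run in the Gaussian model from which they derived it.

Against an informed adversary, the contexts are themselves evidence about $\mu$. The adversary's strategy is then part of the Bayesian model, and TS conditions on the contexts too. Likewise, in the agnostic case TS draws $\tilde\pi$ from the conditional distribution of $\pi^*$ and plays $\tilde\pi(x(t))$.

\paragraph{Knowledge of the objective:} TS does not use the horizon, the weights, the benchmark or the future feedback schedule.

\paragraph{Computational efficiency:} Our proofs use a dynamic program over all histories, but only the adversary has to solve it. In the Gaussian linear model the learner needs one Gaussian sample and one linear optimization per round.

\subsection{Our Results}

Unless stated otherwise, the number of arms, the horizon and the feedback schedule are arbitrary.

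\begin{theorem}[Exact optimality]\label{th:main}
Fix any model, prior, weights and benchmark. For every blind adversary $\cE$ there is a blind adversary $\cE'$ such that
\[
L(\cA,\cE')\ \ge\ L(\TS,\cE)\qquad\text{for every algorithm }\cA .
\]
Consequently, with suprema taken over blind adversaries,
\[
\sup_\cE L(\TS,\cE)=\inf_\cA\sup_\cE L(\cA,\cE)=\sup_\cE\inf_\cA L(\cA,\cE).
\]
\end{theorem}

For a single benchmark there can be other optimal algorithms. Only probability matching is optimal for all of them.

\begin{theorem}[Uniqueness]\label{th:unique}
Fix a model with bounded $f$ and a prior, and let $\gamma_t=1$. Suppose that an algorithm $\cA$ attains the value in Theorem~\ref{th:main} for every benchmark. Let it play against any deterministic blind adversary that always offers $N$ distinct features. Then for all $t$ and $i$, almost surely,
\begin{align*}
\Pr(i\text{ is the only optimal arm}\mid\cF_{t-1})
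&\le\Pr(a(t)=i\mid\cF_{t-1})\\
&\le\Pr(i\text{ is an optimal arm}\mid\cF_{t-1}).
\end{align*}
\end{theorem}

Next we compare TS with prior-free algorithms. Let $\cE$ range over informed adversaries, and define
\[
\cM=\inf_\cA\ \sup_{\mu,\,\cE}\ \Ex[\cR(T)\text{ of }\cA],
\qquad
\cS=\sup_{\text{prior},\,\cE}\ \Ex[\cR(T)\text{ of }\TS].
\]
Thus $\cM$ is the minimax regret, and $\cS$ is the largest Bayesian regret of TS. Blind adversaries are included in the supremum, so an upper bound on $\cS$ applies to ordinary TS with any prior.

\begin{theorem}[Prior-free optimality]\label{th:free}\leavevmode
\begin{enumerate}
\item[(a)] In every model, $\cS\le\cM$. In every regular model, $\cS=\cM$.
\item[(b)] Consider linear payoffs in dimension $d$, with $\|b\|,\|\mu\|\le1$, noise $\cN(0,R^2)$ for some $R>0$, and \emph{no prices}. Denote the two quantities by $\cM_d$ and $\cS_d$. Then
\[
\cM_d\le\cS_d\le2\,\cM_{d+1}.
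\]
\item[(c)] In the agnostic case, $\cS\le2\cM$ for every policy class. If $\mathcal X$ is finite, then also $\cM\le\cS$.
\end{enumerate}
\end{theorem}

Theorem~\ref{th:free} can be used in both directions. In one direction, TS inherits prior-free bounds on expected regret, however they were proved. For example, \citet{J26} recently obtained regret $\tilde O(N^{1/4}\sqrt{dT})$ for $N\le d$ arms chosen adaptively, and part (b) transfers bounds of this kind to TS. For completeness we give a direct proof of this rate for TS.

\begin{theorem}\label{th:rate}
Consider linear payoffs with $\|b\|,\|\mu\|\le1$, noise $\cN(0,1)$, immediate feedback, and $N,T\ge2$. For every prior and every informed adversary, TS satisfies
\[
\Ex[\cR(T)]=O\big((N\ln N)^{1/4}\sqrt{dT\ln T}\big).
\]
\end{theorem}

In the other direction, facts about minimax regret can be proved by reasoning about probability matching alone. The following reduction from $N$ arms to two arms is an example.

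\begin{corollary}\label{cor:two}
Consider a regular model with immediate feedback. Suppose that some feature $b_0$ has a reward distribution with mean zero that does not depend on $\mu$. Then the minimax regret $\cM(N,T)$ with $N$ arms and $T$ rounds satisfies
\[
\cM(N,T)\le2\,\cM(2,NT).
\]
\end{corollary}

\begin{remark}\label{rem:limits}
The results have three limitations, and none of them can be removed in general.
\begin{enumerate}\setlength{\itemsep}{0mm}
\item The regret of TS is averaged over its prior. At a particular $\mu$, uninflated TS can have linear regret for a time exponential in $d$ \citep{HB20}.
\item Optimality is in the worst case over contexts. On a fixed set of arms, other algorithms can be much better \citep{RVR18}.
\item General models need prices. Take one round and two features, where the first has mean $0$ and the second has mean $\epsilon$ or $-1$ with equal probability. Without prices, TS has regret $(1+\epsilon)/4$ when both are offered. Always preferring the first feature has regret at most $\epsilon/2$.
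\end{enumerate}
\end{remark}

\subsection{Related Work}

Prior-free analyses of linear TS begin with \citet{AG13}; see also \citet{AL17}. Better rates have been obtained by changing the algorithm. \citet{Z22} adds an optimistic term to the likelihood, and \citet{G26} gives randomized algorithms with regret $O(d\sqrt T)$ on compact action sets. \citet{WW22} analyze TS under delays without contexts.

The closest precedent for Theorem~\ref{th:main} is due to \citet{RVR14}. They showed that the Bayesian regret of TS satisfies the bounds that one proves for optimistic algorithms by summing the widths of confidence intervals. Theorem~\ref{th:main} extends this from one method of analysis to all algorithms, in the presence of prices. \citet{RVR16} and \citet{NOPS22} bound Bayesian regret through the information ratio. For contextual linear payoffs and general priors, these methods give $\tilde O(\sqrt{dT\min\{N,d\}})$, which Theorem~\ref{th:rate} improves when $N$ is well below $d^2$. For Gaussian priors and blind adversaries, $\tilde O(\sqrt{dT\log N})$ was already known.

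Several optimality properties of TS are known in special models. It is asymptotically optimal for Bernoulli bandits \citep{KKM12}, and its Bayesian regret without contexts has the minimax order $\sqrt{NT}$ \citep{BL13}. For independent arms, \citet{SV26} show that it selects suboptimal arms at most twice as often as any other policy. In prediction with two or three experts, \citet{GPS16} found that the optimal algorithm is probability matching against the optimal adversary. We know of no earlier result in which TS is exactly optimal at finite horizons for a general class of bandit problems.

Minimax duality is commonly used to turn Bayesian bounds into prior-free ones \citep{BDKP15,LS19}, and our inequality $\cM\le\cS$ is this standard argument. The new direction is $\cS\le\cM$. \citet{FRSS22} relate adversarial minimax regret to the decision-estimation coefficient and the information ratio. Their upper and lower bounds differ by a factor that depends on the size of the decision space, and they optimize the exploration distribution rather than use TS.

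Some ingredients of our proof have earlier counterparts. \citet{GPS16} use adversaries that equalize the expected gains of all experts. With full information nothing more is needed, since the learner's choice does not affect what it sees. Charging a fair price for an arm is the idea behind the proof of the Gittins index theorem by \citet{W92}. Theorem~\ref{th:unique} uses the fact that choice probabilities are the derivatives of an expected maximum, which is classical in discrete choice theory \citep{M81}.

\section{Regret Analysis: Proofs of Theorems \ref{th:main}--\ref{th:free}}

\subsection{Challenges and proof outline}

In a general model we cannot compute either side of the identity in Theorem~\ref{th:main}. We must therefore turn an adversary that is bad for TS into one that is equally bad for every algorithm. There are two reasons why the original adversary will not do. First, TS sometimes plays an arm with a poor posterior mean, which another algorithm can avoid. Second, TS may ignore an informative arm, which another algorithm can exploit. After that the two algorithms have different data, and a comparison round by round breaks down.

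We remove both advantages by changing the prices. For the moment, keep measuring regret against the arms that were optimal under the old prices. The argument has two steps.

\begin{itemize}
\item \emph{Prices cancel for TS.} Given $\cF_{t-1}$, the arm played by TS and the optimal arm have the same distribution. So if we keep the behavior of TS fixed and charge different prices, its expected regret does not change.
\item \emph{Some prices make all algorithms equal.} Let $m_i$ be the posterior mean of arm $i$. Let $Q_i$ be the regret that TS would incur in the future if arm $i$ were played now. Up to a common shift, we charge
\[
m_i-Q_i
\]
for arm $i$. The learner then pays in full for the expected reward of the arm and for the information it gives. Every choice is equally good at every history, including histories that TS never visits.
\end{itemize}

Under the new prices all algorithms have the same regret, by the second step. This common value is the old regret of TS, by the first. Measuring regret against the arms that are optimal under the new prices can only increase it. Finally, an arm whose price exceeds $w$ is never optimal, so the adversary can withdraw it. This keeps the prices in the permitted range.

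\subsection{Formal proof}

We use an abstract formulation that covers the realizable and agnostic cases together.

\begin{definition}
An \emph{environment} generates, at each time $t$, an observation, a hidden vector $y(t)\in\mathbb{R}^N$, and a hidden arm $J(t)$ called the \emph{comparator}. It may also generate other hidden variables. Their distribution may depend on everything generated earlier and on the arms played earlier. The learner then chooses $a(t)$ from its seed and from $\cF_{t-1}$, which consists of the observations up to time $t$ and the arms up to time $t-1$. After $a(T)$ is chosen, the environment generates a number $U$.

Let $\Ex^0$ denote expectation when the arms are chosen independently and uniformly at random. We assume that all $y_i(t)$ and $U$ are integrable under $\Ex^0$.
\end{definition}

The first lemma lets us define posterior quantities once, for all algorithms.

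\begin{lemma}\label{lem:post}
Let $X$ be an $\Ex^0$-integrable function of the variables generated before $a(t+1)$ is chosen (of all variables, if $t=T$). Under every algorithm, $X$ is integrable and
\[
\Ex[X\mid\cF_{t-1},a(t)]=\Ex^0[X\mid\cF_{t-1},a(t)].
\]
If $X$ is determined before $a(t)$ is chosen, both sides equal $\Ex^0[X\mid\cF_{t-1}]$.
\end{lemma}
\begin{proof}
The law of these variables has a density with respect to their law under uniform play. The density is $N^t$ times the probability, over the algorithm's seed, that it answers the first $t$ observations with $a(1),\dots,a(t)$. This is a bounded function of $(\cF_{t-1},a(t))$, so it does not affect conditional expectations given $(\cF_{t-1},a(t))$. The last claim holds because a uniformly chosen $a(t)$ is independent of all earlier variables.
\end{proof}

\begin{definition}
Define
\begin{gather*}
m_i(t)=\Ex^0[y_i(t)\mid\cF_{t-1}],\qquad
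p_i(t)=\Ex^0[I(J(t)=i)\mid\cF_{t-1}],\\
g(t)=\Ex^0[y_{J(t)}(t)\mid\cF_{t-1}]-\sum_ip_i(t)m_i(t).
\end{gather*}
The \emph{matching algorithm} plays arm $i$ with probability $p_i(t)$. For $c\in\mathbb{R}^N$, the regret against the comparator at prices $c$ is
\[
\Delta(t;c)=\big(y_{J(t)}(t)-c_{J(t)}\big)-\big(y_{a(t)}(t)-c_{a(t)}\big).
\]
\end{definition}

By Lemma~\ref{lem:post}, for every algorithm and every $\cF_{t-1}$-measurable $c$,
\begin{equation}\label{eq:step}
\Ex[\Delta(t;c)\mid\cF_{t-1},a(t)=i]
=g(t)+\sum_jp_j(t)\big(m_j(t)-c_j\big)-\big(m_i(t)-c_i\big).
\end{equation}

\begin{definition}\label{def:W}
Let $W_{T+1}=-U$. For $t=T,\dots,1$, define the $\cF_{t-1}$-measurable quantities
\begin{align*}
Q_i(t)&=\Ex^0[W_{t+1}\mid\cF_{t-1},a(t)=i],
& W_t&=\gamma_t\,g(t)+\sum_ip_i(t)Q_i(t),\\
u_i(t)&=m_i(t)-Q_i(t)/\gamma_t,
&\hat c_i(t)&=u_i(t)-\min_ju_j(t).
\end{align*}
We call $\hat c(t)$ the \emph{equalizing prices}.
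\end{definition}

All these quantities are integrable, since $\Ex^0|Q_i(t)|\le N\,\Ex^0|W_{t+1}|$. The number $\Ex[W_1]$ does not depend on the algorithm. The next lemma identifies it as the loss of the matching algorithm, at any prices.

\begin{lemma}\label{lem:cancel}
Under the matching algorithm, $\Ex[\Delta(t;c)\mid\cF_{t-1}]=g(t)$ for every $\cF_{t-1}$-measurable $c$, and
\[
\Ex\Big[\sum_{t=1}^T\gamma_t\,g(t)-U\Big]=\Ex[W_1].
\]
\end{lemma}
\begin{proof}
For the first claim, average \eqref{eq:step} over $i$ with weights $p_i(t)$. For the second, Lemma~\ref{lem:post} gives $\Ex[W_{t+1}\mid\cF_{t-1}]=\sum_ip_i(t)Q_i(t)=W_t-\gamma_tg(t)$. Take expectations and sum over $t$.
\end{proof}

At the equalizing prices, every algorithm has this same loss.

\begin{lemma}\label{lem:equal}
Under every algorithm,
\[
\Ex\Big[\sum_{t=1}^T\gamma_t\,\Delta(t;\hat c(t))-U\Big]=\Ex[W_1].
\]
\end{lemma}
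\begin{proof}
We have $m_i(t)-\hat c_i(t)=Q_i(t)/\gamma_t+\min_ju_j(t)$. The last term does not depend on $i$, so it cancels in \eqref{eq:step}. Therefore, for every $i$,
\begin{align*}
\Ex[\gamma_t\Delta(t;\hat c(t))\mid\cF_{t-1},a(t)=i]
&=\gamma_tg(t)+\sum_jp_j(t)Q_j(t)-Q_i(t)\\
&=W_t-\Ex[W_{t+1}\mid\cF_{t-1},a(t)=i].
\end{align*}
The second equality uses Definition~\ref{def:W} and Lemma~\ref{lem:post}. Take expectations and sum over $t$.
\end{proof}

The equalizing prices may be large. We now replace the expensive arms by copies of a free one.

\begin{definition}
Suppose that $y_i(t)-y_j(t)\le w$ always, for all $i,j,t$. Let $i_0(t)$ be the smallest index with $\hat c_i(t)=0$. Define $\sigma_t(i)=i$ if $\hat c_i(t)\le w$, and $\sigma_t(i)=i_0(t)$ otherwise. Write $h_i(t)=y_i(t)-\hat c_i(t)$.
\end{definition}

\begin{lemma}\label{lem:bounded}
We have $0\le\hat c_{\sigma_t(i)}(t)\le w$ for all $i$ and $t$. Under every algorithm,
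\[
\Ex\Big[\sum_{t=1}^T\gamma_t\big(h_{\sigma_t(J(t))}(t)-h_{a(t)}(t)\big)-U\Big]\ge\Ex[W_1].
\]
\end{lemma}
\begin{proof}
The first claim holds by the definition of $\sigma_t$. If $\hat c_i(t)>w$, then
\[
h_i(t)<y_i(t)-w\le y_{i_0(t)}(t)=h_{i_0(t)}(t).
\]
So $h_{\sigma_t(i)}(t)\ge h_i(t)$ for every $i$. Since $\Delta(t;\hat c(t))=h_{J(t)}(t)-h_{a(t)}(t)$, the second claim follows from Lemma~\ref{lem:equal}.
\end{proof}

It remains to check that an adversary in our model can impose these prices.

\begin{lemma}\label{lem:realize}
Consider the environment formed by a model, a prior, an informed adversary $\cE$ and a benchmark $U$, with $y_i(t)=f(b_i(t),\mu)$. The comparator may be arbitrary, and $\cE$ may attach extra signals to its contexts. There is an informed adversary $\cE'$, using no extra signals, such that $L(\cA,\cE')\ge\Ex[W_1]$ for every algorithm $\cA$. If $\cE$ is blind, then so is $\cE'$.
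\end{lemma}
\begin{proof}
The adversary $\cE'$ privately simulates a game against $\cE$. Throughout this proof, $\cF_{t-1}$, $b_i(t)$ and $a(t)$ refer to the simulated game. At time $t$, $\cE'$ obtains the context of $\cE$ and computes $\hat c(t)$ and $\sigma_t$ from $\cF_{t-1}$. As arm $i$ it offers the feature $b_{\sigma_t(i)}(t)$ at the price $\hat c_{\sigma_t(i)}(t)$, which is permitted by Lemma~\ref{lem:bounded}. If the learner picks arm $i$, then $\cE'$ sets $a(t)=\sigma_t(i)$ and uses the actual reward as the simulated reward. This reward has the correct distribution, because the played features agree.

The contexts of $\cE'$ are functions of $\cF_{t-1}$. If $\cE$ is blind, then $\cF_{t-1}$ can be computed from the seed of $\cE$ and the learner's observations, so $\cE'$ is blind.

Now fix $\cA$. Everything it observes is a function of $\cF_{t-1}$ and its own seed. Hence the sequence $a(t)$ is produced by an algorithm in the simulated game. The value of $U$ is the same in the two games. In the actual game, the mean reward minus the price is $h_{a(t)}(t)$ for the chosen arm and $h_{\sigma_t(J(t))}(t)$ for arm $J(t)$. Thus $\reg(t)\ge h_{\sigma_t(J(t))}(t)-h_{a(t)}(t)$, and Lemma~\ref{lem:bounded} completes the proof.
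\end{proof}

\paragraph{Proof of Theorem \ref{th:main}}
Given $\cE$, take $y_i(t)=f(b_i(t),\mu)$ and $J(t)=a^*(t)$. The matching algorithm is then TS, and $\reg(t)=\Delta(t;c(t))\ge0$, where $c(t)$ are the prices of $\cE$. By Lemma~\ref{lem:cancel},
\begin{equation}\label{eq:ts}
L(\TS,\cE)=\Ex[W_1].
\end{equation}
Lemma~\ref{lem:realize} now provides $\cE'$. This proves the first claim, and with it the last inequality in the chain
\[
\sup_\cE\inf_\cA L(\cA,\cE)\le\inf_\cA\sup_\cE L(\cA,\cE)\le\sup_\cE L(\TS,\cE)\le\sup_\cE\inf_\cA L(\cA,\cE).
\]
The first inequality always holds. The second holds because TS is the same algorithm for all blind adversaries. \qed

\paragraph{Proof of Theorem \ref{th:unique}}
Fix an adversary $\cE$ as in the statement, a time $t$, an arm $i$, an event $A$ determined by $\cF_{t-1}$, and a real number $\delta$ with $|\delta|\le1$. Our benchmark will be the regret computed at the prices of $\cE$, after one price has been changed by $\delta$.

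For every time $\tau$ we define a function $\kappa_\tau:\cB\to\mathbb{R}$ that depends only on the features played before $\tau$ and the rewards indexed by $D_\tau$. Suppose these data are consistent with a play against $\cE$. Since $\cE$ is deterministic and offers distinct features, the data determine all the information $\cF_{\tau-1}$ in that play, including its context $(b_j,c_j)_{j\le N}$. In this case set
\[
\kappa_\tau(b_j)=c_j+\delta\,I(\tau=t,\ j=i,\ A)\qquad(j=1,\dots,N).
\]
If the data are not consistent with $\cE$, set $\kappa_\tau=0$ at one fixed feature. In both cases set $\kappa_\tau=2w+1$ at all remaining features. Let $U=\sum_\tau U_\tau$, where
\[
U_\tau=\max_{b\in\cB}\big(f(b,\mu)-\kappa_\tau(b)\big)-\big(f(b_{a(\tau)}(\tau),\mu)-\kappa_\tau(b_{a(\tau)}(\tau))\big).
\]
The finitely many features that were singled out have $\kappa_\tau\le w+1$, so the maximum is attained at one of them. Thus $U$ is measurable and bounded, and it is a benchmark.

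Let TS play against an arbitrary blind adversary, with $J(\tau)=a^*(\tau)$. Put $c'_j=\kappa_\tau(b_j(\tau))$, which is $\cF_{\tau-1}$-measurable. Then $U_\tau\ge\Delta(\tau;c')$. Applying Lemma~\ref{lem:cancel} both to $c'$ and to the actual prices gives
\[
\Ex[U_\tau]\ge\Ex[g(\tau)]=\Ex[\reg(\tau)].
\]
So the value in Theorem~\ref{th:main} is at most $0$ for this benchmark. By assumption, $L(\cA,\cE)\le0$.

In a play against $\cE$ we have $U_\tau=\reg(\tau)$, except when $\tau=t$ and $A$ occurs. Write $k_j=f(b_j(t),\mu)-c_j(t)$. The inequality $L(\cA,\cE)\le0$ becomes
\[
\Ex\Big[I(A)\Big(\max_jk_j-\max_j\big(k_j-\delta I(j=i)\big)\Big)\Big]\le\delta\,\Pr(A,\ a(t)=i).
\]
The difference of the two maxima, divided by $\delta$, lies in $[0,1]$. As $\delta\downarrow0$ it tends to the indicator that $i$ is the only optimal arm. As $\delta\uparrow0$ it tends to the indicator that $i$ is an optimal arm. By dominated convergence,
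\[
\Pr(A,\ i\text{ is the only optimal arm})\le\Pr(A,\ a(t)=i)\le\Pr(A,\ i\text{ is an optimal arm}).
\]
Since $A$ was arbitrary, the theorem follows. \qed

\paragraph{Proof of Theorem \ref{th:free}}
The three inequalities of the form $\cM\le\cS$ follow from minimax duality; see Lemma~\ref{lem:minimax} in Appendix~\ref{app:minimax}. We prove the upper bounds on $\cS$. Take $\gamma_t=1$ and $U=0$.

(a) Fix a prior and an informed adversary $\cE$. Equation \eqref{eq:ts} still holds, so Lemma~\ref{lem:realize} gives an informed adversary $\cE'$ against which every algorithm has Bayesian regret at least $L(\TS,\cE)$. An average over $\mu$ is at most a supremum over $\mu$. Hence $L(\TS,\cE)\le\cM$.

(b) Let $\cM$ be the minimax regret of the $d$-dimensional linear model with prices, in which $w=2$. Zero prices are permitted, so $\cS_d\le\cM$ by (a). It remains to show that $\cM\le2\cM_{d+1}$.

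Take an algorithm for dimension $d+1$ without prices. Present to it each arm $(b,c)$ as the feature $b'$, and each reward $r$ as $r'$, where
\[
b'=\frac{(b,\,1-c)}{\sqrt2},\qquad r'=\frac{r+1-c}{2}+\zeta,
\]
and $\zeta\sim\cN(0,3R^2/4)$ is drawn afresh. Let $\mu'=(\mu,1)/\sqrt2$. Then $\|b'\|,\|\mu'\|\le1$, and $r'$ has distribution $\cN(b'^T\mu',R^2)$, with
\[
b'^T\mu'=\tfrac12\big(b^T\mu-c+1\big).
\]
The original adversary reacts to $r$ rather than $r'$. But an informed adversary can draw $r$ from its conditional distribution given $r'$ and $\mu$, using its own seed. So the algorithm faces a valid instance in dimension $d+1$. Its regret there is exactly half the regret in the problem with prices.

(c) Fix a prior on $\pi^*$ and an adversary. Take $y_i(t)=r_i(t)$, $J(t)=\pi^*(x(t))$ and $w=1$. The matching algorithm is TS, so by Lemma~\ref{lem:cancel} its Bayesian regret is $\Ex[W_1]$.

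The new adversary simulates this environment, leaves its contexts unchanged, and uses the rewards
\[
r'_i(t)=\frac{1+h_{\sigma_t(i)}(t)}{2}
=\frac{1+r_{\sigma_t(i)}(t)-\hat c_{\sigma_t(i)}(t)}{2}\in[0,1].
\]
When the learner picks arm $i$, the adversary sets $a(t)=\sigma_t(i)$ in the simulation. The reward that the learner receives is a function of $r_{a(t)}(t)$, $a(t)$ and $\cF_{t-1}$. So, as in Lemma~\ref{lem:realize}, every algorithm induces an algorithm in the simulation. Its regret against $\pi^*$ at time $t$ is $\frac12(h_{\sigma_t(J(t))}(t)-h_{a(t)}(t))$. By Lemma~\ref{lem:bounded}, its Bayesian regret is at least $\frac12\Ex[W_1]$. Hence $\Ex[W_1]\le2\cM$. \qed

\medskip
Theorem~\ref{th:rate} and Corollary~\ref{cor:two} are proved in Appendices~\ref{app:rate} and~\ref{app:two}.

\section{Conclusions}

We have shown that Thompson Sampling solves the Bayesian contextual bandit problem exactly when an adaptive adversary chooses features and prices, and that no other rule does so for all benchmarks. An adversary that can charge for information takes away the benefit of planning. Probability matching is the rule whose regret no such charge can increase. The argument uses nothing about the prior or the likelihood. It therefore applies at once to generalized linear payoffs with prices and to delayed and batched feedback, and within a factor of $2$ to the agnostic case.

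Some questions remain. We do not know whether the factors of $2$ in Theorem~\ref{th:free} are needed. Our adversary is adaptive even when the original one is not, and it would be useful to know in which models TS is nearly optimal against oblivious adversaries. Finally, in Markov decision processes the learner and the optimal policy visit different states, so prices on individual actions do not cancel. An analogue of Theorem~\ref{th:main} for posterior sampling in reinforcement learning would need a new idea.

\appendix
\section{}

\subsection{Posterior distribution against a blind adversary}\label{app:posterior}

Fix the seeds of the algorithm and of the adversary. The context and the arm at time $\tau$ are then functions of the rewards indexed by $D_\tau$. Since $D_\tau\subseteq D_t$ for $\tau\le t$, the rewards indexed by $D_t$ have joint density
\[
\prod_{\tau\in D_t}P\big(r(\tau)\mid b_{a(\tau)}(\tau),\mu\big)
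\]
given $\mu$, and they determine $\cF_{t-1}$. The seeds are independent of $\mu$. So the distribution of $\mu$ given the seeds and $\cF_{t-1}$ is proportional to the prior times this product. It depends only on $\cF_{t-1}$, and is therefore also the distribution of $\mu$ given $\cF_{t-1}$.

\subsection{Minimax duality}\label{app:minimax}

\begin{lemma}\label{lem:minimax}
We have $\cM\le\cS$ in every regular model, with or without prices, and in the agnostic case with finite $\mathcal X$.
\end{lemma}
\begin{proof}
Consider a regular model and fix $\epsilon>0$. Call an algorithm \emph{coarse} if it uses only the rounded features, the rounded rewards, and the prices rounded down to multiples of $\epsilon$. There are finitely many deterministic coarse algorithms, and the regret per round is at most $2w<\infty$. By the minimax theorem, it suffices to find a coarse algorithm with small expected regret against each finite mixture of pairs consisting of a parameter and an adversary. Such a mixture is a prior together with an informed adversary $\cE$.

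Let $\bar\cE$ be the following informed adversary. It simulates $\cE$ and shows the rounded contexts. Suppose the learner plays the rounding $\bar b$ of a feature $b$, and receives $r^\circ\sim P(\cdot\mid\bar b,\mu)$. By regularity, $r^\circ$ can be coupled with a pair $r\sim P(\cdot\mid b,\mu)$, $\tilde r\sim K(\cdot\mid\bar r)$ so that $\tilde r=r^\circ$ with probability at least $1-\epsilon$. The adversary $\bar\cE$ draws $(r,\tilde r)$ from this coupling given $r^\circ$, and passes $r$ to $\cE$. Against $\bar\cE$, TS has expected regret at most $\cS$.

Against $\cE$, run this same TS on the rounded contexts and on rewards $\tilde r\sim K(\cdot\mid\bar r)$. This is a coarse algorithm. The two games can be coupled so that they use the same arms and the same contexts of $\cE$, except with probability at most $\epsilon T$. When they agree, their regrets differ by at most $3\epsilon$ per round. Hence
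\[
\cM\le\cS+3\epsilon T+2w\epsilon T^2.
\]
Let $\epsilon\to0$. Rounding preserves zero prices, so the argument also applies without prices.

In the agnostic case, a coarse algorithm sees the contexts and the rewards rounded down to multiples of $\epsilon$. Given $\cE$, let $\bar\cE$ pay the rounded rewards. TS for $\bar\cE$ is a coarse algorithm, and its regrets against $\cE$ and $\bar\cE$ differ by at most $\epsilon T$. We conclude as before.
\end{proof}

\subsection{Proof of Theorem \ref{th:rate}}\label{app:rate}

Take $y_i(t)=b_i(t)^T\mu$ and $J(t)=a^*(t)$. Write $b(t)=b_{a(t)}(t)$ and $s_i(t)^2=b_i(t)^TB(t)^{-1}b_i(t)$. We omit the argument $t$ when it is clear. Since $s_i\le1$,
\begin{equation}\label{eq:ell}
\sum_{t=1}^Ts_{a(t)}(t)^2\le2\sum_{t=1}^T\ln\big(1+s_{a(t)}(t)^2\big)=2\ln\det B(T+1)\le2d\ln(1+T).
\end{equation}

For the analysis only, fix $z\ge1$ and introduce a second sequence of rewards $r'(t)=b(t)^T\mu+z\eta'(t)$. The $\eta'(t)$ are standard Gaussians, independent of each other and of the whole game. Let
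\[
G_t=(r'(1),\dots,r'(t-1)),\qquad m'_i(t)=\Ex[y_i(t)\mid\cF_{t-1},G_t].
\]
By Lemma~\ref{lem:cancel},
\begin{equation}\label{eq:split}
\Ex[\cR(T)]=\sum_t\Ex[y_J-m_J]=\sum_t\Ex[y_J-m'_J]+\sum_t\Ex[m'_J-m_J].
\end{equation}

\paragraph{Bounding the first sum:}
Let $\hat\mu'=B(t)^{-1}\sum_{\tau<t}b(\tau)r'(\tau)$. Given $\mu$ and the actual play, $b_i^T(\hat\mu'-\mu)$ is Gaussian. Its mean $-b_i^TB(t)^{-1}\mu$ is at most $s_i$ in absolute value, and its variance is at most $z^2s_i^2$. Let $Z$ be the maximum of $|b_i^T(\hat\mu'-\mu)|/s_i$ over the arms, with $0/0=0$. Then $\Ex[Z^2]=O(z^2\ln N)$. Comparing both $y_i$ and $m'_i$ with $b_i^T\hat\mu'$ gives
\[
|y_i-m'_i|\le s_i\big(Z+\Ex[Z\mid\cF_{t-1},G_t]\big).
\]
Therefore $\Ex[y_J-m'_J]\le2\sqrt{\Ex[s_J^2]\,\Ex[Z^2]}$. Probability matching gives $\Ex[s_J^2]=\Ex[s_{a}^2]$. By \eqref{eq:ell} and the Cauchy--Schwarz inequality, the first sum in \eqref{eq:split} is $O(z\sqrt{dT\ln N\ln T})$.

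\paragraph{Bounding the second sum:}
We begin as in \citet{RVR16}. Given $\cF_{t-1}$, the arm $a(t)$ has distribution $p(t)$ and is independent of $G_t$. Two applications of Cauchy--Schwarz give
\begin{align}
\Ex[m'_J-m_J\mid\cF_{t-1}]
&\le\sum_i\sqrt{p_i\,\Ex[(m'_i-m_i)^2\mid\cF_{t-1}]}\nonumber\\
&\le\sqrt{N\,\Ex[(m'_{a}-m_{a})^2\mid\cF_{t-1}]}.\label{eq:cs}
\end{align}
Write $\cF_t^+=(\cF_{t-1},a(t))$, and let $\mathcal I$ denote mutual information. Given $\cF^+_t$, the reward $r(t)$ is a variable in $[-1,1]$ plus an independent standard Gaussian, so it is sub-Gaussian with variance proxy $2$. By the Donsker--Varadhan inequality, a change of measure with relative entropy $\ell$ moves its mean by at most $2\sqrt\ell$. Hence
\begin{equation}\label{eq:dv}
\begin{aligned}
\Ex[(m'_{a}-m_{a})^2]&\le4\,\mathcal I(r(t);G_t\mid\cF^+_t),\\
\Ex[(y_{a}-m_{a})^2]&\le4\,\mathcal I(r(t);\mu\mid\cF^+_t).
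\end{aligned}
\end{equation}

Let $A_t=\mathcal I(\mu;G_t\mid\cF_{t-1})$, where $\cF_T$ denotes the whole observed play. Then $A_1=0$ and $A_t\ge0$. Given $\mu$ and $\cF_{t-1}$, the vector $G_t$ is independent of $\cF_t$. So the chain rule gives
\begin{align*}
A_t&\ge\mathcal I(r(t);G_t\mid\cF^+_t)+\mathcal I(\mu;G_t\mid\cF_t),\\
A_{t+1}&=\mathcal I(\mu;G_t\mid\cF_t)+\mathcal I(\mu;r'(t)\mid\cF_t,G_t).
\end{align*}
The last term is at most $\Ex[(y_a-m_a)^2]/(2z^2)$, by comparing the law of $r'(t)$ with $\cN(m_a,z^2)$. In particular all $A_t$ are finite. Summing over $t$ and using \eqref{eq:dv}, we get
\begin{equation}\label{eq:ghost}
\sum_t\Ex[(m'_a-m_a)^2]\le\frac{8}{z^2}\sum_t\mathcal I(r(t);\mu\mid\cF^+_t).
\end{equation}

Let $\varphi$ be the standard Gaussian density. For any $\cF^+_t$-measurable densities $q_t$,
\[
\sum_t\mathcal I(r(t);\mu\mid\cF^+_t)\le\Ex\Big[\sum_t\ln\frac{\varphi(r(t)-b(t)^T\mu)}{q_t(r(t))}\Big].
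\]
Take a $T^{-1/2}$-net of the unit ball with at most $(1+2\sqrt T)^d$ points. Let $q_t$ be the predictive densities of the uniform prior on the net, updated with the reward likelihoods only. If $\bar\mu$ is the net point closest to $\mu$, then
\[
\prod_tq_t(r(t))\ge(1+2\sqrt T)^{-d}\prod_t\varphi(r(t)-b(t)^T\bar\mu).
\]
So the sum of the mutual informations is at most
\[
d\ln(1+2\sqrt T)+\tfrac12\sum_t\Ex[(b(t)^T(\mu-\bar\mu))^2]=O(d\ln T).
\]
By \eqref{eq:cs} and \eqref{eq:ghost}, the second sum in \eqref{eq:split} is $O(\sqrt{NdT\ln T}/z)$. Choosing $z=(N/\ln N)^{1/4}$ proves the theorem. \qed

\subsection{Proof of Corollary \ref{cor:two}}\label{app:two}

Fix a prior and an informed adversary with $N$ arms and $T$ rounds, and let $J(t)=a^*(t)$. The regret of TS is $\sum_t\Ex[g(t)]$, and each $g(t)$ is nonnegative. By Theorem~\ref{th:free}(a), it suffices to bound this sum by $2\cM(2,NT)$.

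We build an environment with two arms and $NT$ steps that simulates the original game slowly. Suppose the simulation is at time $t$. In each step, draw $i$ uniformly from $\{1,\dots,N\}$ and offer the features $b_i(t)$ and $b_0$. Attach $i$ and the simulated $\cF_{t-1}$ as extra signals. The comparator is the first arm if $a^*(t)=i$, and the second arm otherwise. If the learner plays the first arm, the simulation advances with $a(t)=i$. Otherwise it stays at time $t$, and the learner has learned nothing. Once the simulation has finished, both arms are $b_0$.

The matching algorithm plays the first arm with probability $p_i(t)$. So each step advances the simulation with probability $1/N$, whatever the past. Conditionally on an advance, $a(t)$ has distribution $p(t)$. Thus the simulated game is a run of TS, and it is independent of the times of the advances.

Given the simulated $\cF_{t-1}$, a step taken at simulated time $t$ has expected regret
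\[
\frac1N\sum_i\Big(\Ex[I(a^*(t)=i)\,y_i(t)\mid\cF_{t-1}]-p_i(t)m_i(t)\Big)=\frac{g(t)}N
\]
against the comparator, at zero prices. The expected number of steps taken at time $t$, divided by $N$, is the probability that time $t$ is completed. This probability is $\Pr(X\ge t)$, where $X$ is binomial with parameters $NT$ and $1/N$. The mean $T$ of $X$ is an integer, so it is also a median, and $\Pr(X\ge t)\ge\frac12$ for $t\le T$.

The matching algorithm therefore has total expected regret at least $\frac12\sum_t\Ex[g(t)]$ against the comparator. By Lemmas~\ref{lem:cancel} and~\ref{lem:realize}, some informed adversary with two arms and $NT$ rounds forces this much regret on every algorithm. \qed

\end{document}
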